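\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\Are}{\mathcal{A}^{re}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Best possible dimension growth for Student's $t$ statistic]{Best possible growth of the dimension in the Central Limit Theorem for Student's $t$ statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the uniform central limit theorem (UCLT) over hyper-rectangles for the vector $T_n$ of self-normalized sums and the vector $W_n$ of Student's $t$ statistics of an $n\times p$ array of iid copies of a random variable $X$. Known cut-off rates for $\log p$ are at most $n^{1/2}$ and refer to the least favourable law in a class. We ask what the most favourable law can achieve. For $T_n$, the condition $\log p=o(n^{1/2})$ is necessary for every law. For $W_n$ the answer is different. Among centred laws with all moments finite, the possible cut-off rates are exactly $n^{1-2/k}$ with $k\in\{3,\dots,24\}$, so the best one is $n^{11/12}$. Heavier tails do better: we construct a law for which the UCLT holds whenever $\log p=O(n^{1-\epsilon})$ for some $\epsilon>0$, and no law allows an exponent above $1$. Moreover, the tail of such a law is forced. If the UCLT holds with $\log p\geq cn^{11/12}$, then $\PP(X>x)\sim\PP(X<-x)\sim Cx^{-\lambda}$, where $\lambda=21.784\ldots$ is the third Dirichlet eigenvalue of the Ornstein--Uhlenbeck operator on $(-1,1)$.
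\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X_{ij}$, $1\leq i\leq n$, $1\leq j\leq p$, be independent and identically distributed (iid) copies of a non-degenerate random variable $X$. The law of $X$ is fixed, while $p=p_n$ may grow with $n$. Write $\bar X_{nj}=n^{-1}\sum_{i=1}^nX_{ij}$ and
\[
T_{nj}=\frac{\sum_{i=1}^nX_{ij}}{\sqrt{\sum_{i=1}^nX_{ij}^2}},\qquad
W_{nj}=\frac{\sqrt n\,\bar X_{nj}}{\sqrt{(n-1)^{-1}\sum_{i=1}^n(X_{ij}-\bar X_{nj})^2}},
\]
where $0/0=0$ and $\pm a/0=\pm\infty$ for $a>0$. Put $T_n=(T_{n1},\dots,T_{np})'$ and $W_n=(W_{n1},\dots,W_{np})'$. Let $Z$ be standard Gaussian in $\mathbb R^p$, and let $\Are$ consist of the hyper-rectangles $\prod_{j=1}^p([a_j,b_j]\cap\mathbb R)$ with $-\infty\leq a_j\leq b_j\leq\infty$. The uniform central limit theorem (UCLT) is said to hold for $T_n$, respectively $W_n$, if
\[
\tau_{n,\Are}=\sup_{A\in\Are}\big|\PP(T_n\in A)-\PP(Z\in A)\big|,\quad\text{respectively}\quad
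\gamma_{n,\Are}=\sup_{A\in\Are}\big|\PP(W_n\in A)-\PP(Z\in A)\big|,
\]
tends to $0$ as $n\to\infty$.

For sums with a non-random normalization, \cite{CCK13,CCK17} showed that such an approximation allows $\log p$ to grow like a power of $n$, and \cite{DL} found the critical power $1/2$ for the class of symmetric sub-Gaussian iid components. For independent $t$ statistics with three moments, the range $\log p=o(n^{1/3})$ appears in \cite{FHY}. The work closest to ours is Das \cite{D}. There the UCLT is proved for both $T_n$ and $W_n$ when $\log p=o(n^{1/2})$, provided the fourth moment is finite and the first and third vanish. It is also shown there that for Rademacher variables the UCLT for $T_n$ fails when $\log p$ is of order $(n\log n)^{1/2}$. Dependent components were treated later, for instance in \cite{CTUK}. Recently \cite{SZ} determined the order of the worst-case error under a moment bound and a bound on the correlations, and found it to be the same for the two statistics. Edgeworth expansions of every order for their maxima, with $p$ polynomial in $n$, are given in \cite{JP}.

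In these works a rate is called optimal when some law in the class prevents its improvement. This leaves open whether the barrier $n^{1/2}$ belongs to a few unfavourable laws or to the statistics themselves. We therefore ask: \emph{how fast can $p$ grow when the law of $X$ is chosen as favourably as possible, and which laws are the favourable ones?} With a non-random normalization the question is trivial, because Gaussian data give no error at all. It is not trivial here. For Gaussian data, the UCLT for $W_n$ already fails when $\log p$ is of order $n^{1/2}$.

In this paper we determine the best exponent for both statistics. They are linked by the identity (cf. \cite{E})
\begin{equation}\label{eq:rel}
\{W_{nj}>y\}=\Big\{T_{nj}>y\Big(\frac{n}{n-1+y^2}\Big)^{1/2}\Big\},\qquad y\geq0,
\end{equation}
but the answers are far apart. No law takes $T_n$ beyond $\log p=o(n^{1/2})$. For $W_n$ there is a sequence of ideal moments
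\[
\mu_2=1,\quad\mu_4=6,\quad\mu_6=\frac{135}{2},\quad\mu_8=\frac{12600}{11},\ \dots,\qquad \mu_j=0\ \text{ for odd } j,
\]
and the cut-off rate is $n^{1-2/k}$ if the $k$th moment of $X$ is the first to differ from the ideal one. The ideal moments can be matched up to order $23$ but not up to order $24$. Hence the best rate for light tails is $n^{11/12}$. This is still not the limit. There is a law with Pareto-type tails for which every exponent below $1$ is admissible, and every law that admits $\log p\geq cn^{11/12}$ has Pareto-type tails with one and the same index $\lambda=21.784\ldots$. As far as we know, no UCLT for $W_n$ beyond $\log p=o(n^{1/2})$ has been stated before.

The proofs turn the UCLT into a statement about the order of contact at $0$ between the large deviation rate function of the statistic and the Gaussian one. To first order, a change in the law of $X$ acts on the rate function through the kernel $e^{y-y^2/2}$. The Mellin transform of the even part of this kernel vanishes at $\lambda$, so a symmetric Pareto tail of index $\lambda$ has no effect at its own order. Such a tail makes the moments of order $22$ and higher infinite. The positivity constraint that stops the matching at order $24$ then disappears, and the remaining error terms can be removed one at a time. Landau's theorem on Laplace transforms shows that no other tail can do this.

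In one dimension, the rate function was found by \cite{S97}. Sharp asymptotics at deviations of order $\sqrt n$ are in \cite{JSZ} and \cite{B}. Cram\'er type theorems are due to \cite{JSW} and, for symmetric laws, to \cite{CG}. Their first correction terms were studied in \cite{W11} and \cite{SG}. The special role of $\E X^4=6$ can be read off from the second term of the Edgeworth expansion of the $t$ statistic (cf. \cite{H}). For ordinary sums, the idea that matching moments widens the zone of normal approximation goes back to Cram\'er and Linnik (cf. \cite{IL}).

Section \ref{sec:T} states the result for $T_n$, and Section \ref{sec:W} states the results for $W_n$. All proofs are in Section \ref{sec:pf}.

\section{UCLT for self-normalized sums}\label{sec:T}

We begin with $T_n$, for which the barrier observed in \cite{D} is present for every law. No moment or symmetry condition is imposed.

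\begin{theo}\label{th:T}
Whatever the law of $X$, if $\tau_{n,\Are}\to0$ then $\log p=o(n^{1/2})$.
\end{theo}

The sufficient condition of \cite{D} is therefore also necessary, for each single law with $\E X=\E X^3=0$ and $\E X^4<\infty$. For such a law with unit variance the reason is simple. The first correction to $\log\PP(T_{n1}>y)$ is $-y^4\E X^4/(12n)$, which cannot vanish. The change of variable \eqref{eq:rel} adds $y^4/(2n)$ to it, so for $W_n$ a cancellation is possible. The next section determines how far such cancellations can go.

\section{UCLT for Student's $t$ statistic}\label{sec:W}

This section has two sub-sections. The first deals with laws that have enough moments, and the second with arbitrary laws.

We first define the ideal moments. Let $H_j$ be the Hermite polynomials, given by $e^{zy-y^2/2}=\sum_jH_j(z)y^j/j!$. The recursion $H_{j+1}(1)=H_j(1)-jH_{j-1}(1)$ gives for $H_3(1),\dots,H_{24}(1)$ the values
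\begin{equation}\label{eq:herm}
\begin{gathered}
-2,\ -2,\ 6,\ 16,\ -20,\ -132,\ 28,\ 1216,\ 936,\ -12440,\ -23672,\ 138048,\ 469456,\\
-1601264,\ -9112560,\ 18108928,\ 182135008,\ -161934624,\\
-3804634784,\ -404007680,\ 83297957568,\ 92590134208,
\end{gathered}
\end{equation}
none of which is $0$. Let $c_0=1$, $c_1=1/2$, $c_2=1/4$ and
\[
\Psi(u,v)=\sum_{k=0}^{12}c_kH_{2k}(1+v)u^k=1+uv-\frac{u^2}{2}+(\text{terms of degree at least }3).
\]
Near the origin the equation $\partial_u\Psi=0$ has a unique analytic solution $u(v)=v+O(v^2)$. The derivative of $\Psi(u(v),v)$ with respect to $c_k$ is $H_{2k}(1+v)u(v)^k=H_{2k}(1)v^k+O(v^{k+1})$. Hence the requirement
\begin{equation}\label{eq:def}
\Psi(u(v),v)=e^{v^2/2}+O(v^{13})
\end{equation}
determines rational numbers $c_3,\dots,c_{12}$ one after another. We put $\mu_{2k}=(2k)!\,c_k$ for $0\leq k\leq12$, and $\mu_j=0$ for odd $j$.

\subsection{Rate of growth of $p$ under moments of high order}
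Since $W_n$ is scale invariant, a finite variance may be taken to be $1$.

\begin{theo}\label{th:light}
Let $\E X=0$ and $\E X^2=1$.
\begin{enumerate}
\item[(a)] Suppose that for some $k\in\{3,\dots,24\}$ we have $\E|X|^k<\infty$, $\E X^j=\mu_j$ for all $j<k$, and $\E X^k\neq\mu_k$. Then
\[
\gamma_{n,\Are}\to0\quad\text{if and only if}\quad\log p=o\big(n^{1-2/k}\big).
\]
\item[(b)] If $\E X^{24}<\infty$, then such a $k$ exists. Every $k\in\{3,\dots,24\}$ occurs for some bounded $X$.
\end{enumerate}
\end{theo}

For Gaussian and for Rademacher variables $k=4$, and the cut-off rate is $n^{1/2}$. The Laplace law with unit variance has $\E X^4=6$ and $\E X^6=90$. Its cut-off rate is therefore $n^{2/3}$ for $W_n$, although it is $n^{1/2}$ for $T_n$. The best rate among bounded laws, and also among all laws with $24$ moments, is $n^{11/12}$.

\subsection{Rate of growth of $p$ without moment conditions}
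Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues $s$ of the problem
\begin{equation}\label{eq:OU}
-f''(z)+zf'(z)=sf(z)\quad(-1<z<1),\qquad f(-1)=f(1)=0,
\end{equation}
which also governs the exit of Brownian motion through square root boundaries \cite{Br}. Put $\lambda=\lambda_3$. By Lemma \ref{lem:eig} below, $\lambda$ is the only zero in $(2,30)$ of the entire function
\[
F_0(s)={}_1F_1\Big(-\frac s2;\frac12;\frac12\Big)=1-\frac{s}{2!}+\frac{s(s-2)}{4!}-\frac{s(s-2)(s-4)}{6!}+\cdots .
\]
This series gives $\lambda=21.784\ldots$. The next theorem shows that the rate $n^{11/12}$ can be exceeded.

\begin{theo}\label{th:exist}
There is a symmetric random variable $X$, with a bounded density asymptotic to a positive multiple of $|x|^{-\lambda-1}$ as $|x|\to\infty$, such that
\[
\gamma_{n,\Are}\to0\quad\text{whenever}\quad\log p=O(n^{1-\epsilon})\ \text{ for some }\epsilon>0.
\]
\end{theo}

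The tail in Theorem \ref{th:exist} is the only possible one, even for a much slower growth of $p$. Nothing is assumed about $X$ in the following converse.

\begin{theo}\label{th:rigid}
Suppose that $\gamma_{n,\Are}\to0$ for some sequence $p=p_n$ with $\liminf_{n\to\infty}n^{-11/12}\log p>0$. Then there is a constant $C\in(0,\infty)$ such that
\[
\PP(X>x)\sim\PP(X<-x)\sim Cx^{-\lambda}\quad\text{as }x\to\infty.
\]
Moreover, after scaling to $\E X^2=1$, we have $\E X^j=\mu_j$ for all $j\leq21$.
\end{theo}

In particular, the UCLT fails in this range if $\E|X|^{21}=\infty$, and it also fails if $\E X^{22}<\infty$. Finally, the exponent in Theorem \ref{th:exist} cannot be raised above $1$.

\begin{proposition}\label{prop:n}
Whatever the law of $X$, if $\gamma_{n,\Are}\to0$ then $\log p=O(n)$.
\end{proposition}

\begin{remark}
For sums with a non-random normalization, a zone of normal approximation that grows like a power of $n$ requires all moments to be finite (cf. \cite{IL}). It is well known that studentization removes this requirement. Theorems \ref{th:exist} and \ref{th:rigid} show that for the widest zones it is reversed: the high moments must be infinite. We do not know whether some law admits the whole range $\log p=o(n)$.
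\end{remark}

\section{Proofs of the Results}\label{sec:pf}

Let $\Phi$ be the standard normal distribution function and $\bPhi=1-\Phi$. The letters $c,C$ denote positive constants. We write $X\in\mathcal D$ if $\E X=0$ and $X$ is in the domain of attraction of the normal law. By \cite{GGM}, each of $T_{n1}$ and $W_{n1}$ is asymptotically standard normal if and only if $X\in\mathcal D$.

For $X\in\mathcal D$ the function $L(z)=\E X^2\ind\{|X|\leq z\}$ is slowly varying. Each of $z^2\PP(|X|>z)$, $z\E|X|\ind\{|X|>z\}$ and $z^{-1}\E|X|^3\ind\{|X|\leq z\}$ is $o(L(z))$ as $z\to\infty$ (Lemma 1 of \cite{CSW}). Put $\ell(h)=\E\min(h^2X^2,1)$. It follows that if $f$ is bounded and $f(y)=ay+by^2+O(|y|^3)$, then
\begin{equation}\label{eq:basic}
\E f(hX)=(b+o(1))\,\ell(h)\qquad\text{as }h\to0.
\end{equation}
This is uniform over families in which $\sup|f|$, $a$, $b$ and the implied constant are bounded. For $h\neq0$ and $t\in[3/4,2]$ define
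\[
g(y)=y-\frac{y^2}2,\qquad M(h,t)=\E e^{tg(hX)},\qquad K=\log M,\qquad\vartheta=h\,\partial_h .
\]
The Taylor coefficients of $y\mapsto e^{tg(y)}$ are $P_j(t)=t^{j/2}H_j(\sqrt t)/j!$. The even part of this function is $G_t(y)=e^{-ty^2/2}\cosh(ty)$. Its odd part for $t=1$ is $G_-(y)=e^{-y^2/2}\sinh y$.

For $G=G_t$ or $G=G_-$ let $\widehat G(s)=\int_0^\infty y^{-s-1}G(y)\,dy$, $\re s<0$. Repeated integration by parts gives the following standard facts (cf. \cite{FGD}). The function $\widehat G$ continues meromorphically to $\mathbb C$. It has at most simple poles, at $j=0,1,2,\dots$, with residues $-G^{(j)}(0)/j!$. It decays faster than any power in vertical strips, locally uniformly for complex $t$ with $\re t>0$. Between two consecutive poles it is given by the same integral, after the Taylor terms of degree less than $\re s$ are subtracted from $G$.

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:mom}
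Let $\mathcal C\subset\mathbb R^{12}$ be the convex cone of the vectors $\big(\int_0^\infty y^{2k}f(y)\,dy\big)_{0\leq k\leq11}$, where $f\geq0$ is bounded and has bounded support.
\begin{enumerate}
\item[(a)] The vector $(\mu_0,\mu_2,\dots,\mu_{22})$ is an interior point of $\mathcal C$.
\item[(b)] No random variable satisfies $\E X^{2k}=\mu_{2k}$ for all $k\leq12$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:mom}:}
The proof rests on a finite computation with rational numbers, of which only the resulting signs are used. Decimals below are rounded. Solving $\partial_u\Psi=0$ and \eqref{eq:def} order by order gives
\[
u(v)=v+v^2+\tfrac18v^3-\tfrac{51}{88}v^4-0.662866328\,v^5-0.486474095\,v^6+O(v^7)
\]
and
\begin{gather*}
c_3=\tfrac{3}{32},\qquad c_4=\tfrac5{176},\qquad c_5=\tfrac{1537}{214016},\qquad c_6=1.559130557\cdot10^{-3},\\
c_7=2.961211886\cdot10^{-4},\qquad c_8=5.005048476\cdot10^{-5},\qquad c_9=7.598293482\cdot10^{-6},\\
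c_{10}=1.061355189\cdot10^{-6},\qquad c_{11}=2.2200657\cdot10^{-7},\qquad c_{12}=9.588739\cdot10^{-8}.
\end{gather*}
These values can be checked by substitution, using \eqref{eq:herm} and $H_{2k}(1+v)=\sum_j\binom{2k}{j}H_{2k-j}(1)v^j$. The six displayed terms of $u(v)$ suffice for this, because at a stationary point an error $O(v^7)$ in $u$ changes $\Psi$ by $O(v^{14})$.

Put $m_k=\mu_{2k}$ and $\Delta_k^{(i)}=\det(m_{i+a+b})_{0\leq a,b<k}$, with $\Delta_0^{(i)}=1$. The quotient-difference scheme is
\[
e_0^{(i)}=0,\quad q_1^{(i)}=\frac{m_{i+1}}{m_i},\quad e_k^{(i)}=q_k^{(i+1)}-q_k^{(i)}+e_{k-1}^{(i+1)},\quad q_{k+1}^{(i)}=q_k^{(i+1)}\frac{e_k^{(i+1)}}{e_k^{(i)}} .
\]
It satisfies $\Delta_{k+1}^{(i)}\Delta_{k-1}^{(i+1)}=e_k^{(i)}\Delta_k^{(i)}\Delta_k^{(i+1)}$ (Section 7.6 of \cite{Hen}). In our case its entries are as follows.
{\footnotesize
\[
\begin{array}{c|rrrrrrrrrrrr}
i&0&1&2&3&4&5&6&7&8&9&10&11\\\hline
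q_1&1&6&11.25&17.0&22.8&28.7&34.6&40.6&46.5&53.1&96.6&238.4\\
e_1&5&5.25&5.7&5.8&5.9&5.9&6.0&5.9&6.6&43.6&141.8&\\
q_2&6.3&12.3&17.2&23.2&28.7&35.1&39.8&52.3&349.0&314.5&&\\
e_2&11.2&10.6&11.9&11.3&12.3&10.7&18.3&303.4&9.1&&&\\
q_3&11.6&19.2&22.2&31.1&30.6&67.9&865.7&10.5&&&&\\
e_3&18.2&14.9&20.2&11.8&48.0&816.1&-551.8&&&&&\\
q_4&15.7&30.2&18.2&124.4&1154.1&&&&&&&\\
e_4&29.3&8.3&118.0&1077.7&&&&&&&&\\
q_5&8.5&259.8&1135.6&&&&&&&&&\\
e_5&259.5&993.9&&&&&&&&&&
\end{array}
\]}
Thus $e_k^{(i)}>0$ whenever $k\geq1$ and $i+2k\leq11$. By induction on $k$, $\Delta_{k+1}^{(i)}>0$ in the same range. Since $e_3^{(6)}<0$, we also get $\Delta_4^{(6)}<0$. If $X$ had the moments in (b), then $\Delta_4^{(6)}$ would be the Gram determinant of $X^6,X^8,X^{10},X^{12}$. This proves (b).

Let $\mathcal L$ be the linear functional with $\mathcal L(z^k)=m_k$. If (a) fails, separation gives a polynomial $P\neq0$ of degree at most $11$ with $P\geq0$ on $[0,\infty)$ and $\mathcal L(P)\leq0$. Such a $P$ is a sum of polynomials of the forms $A(z)^2$ and $zA(z)^2$ with $\deg A\leq5$. Since $\Delta_k^{(0)}$ and $\Delta_k^{(1)}$ are positive for $k\leq6$, we get $\mathcal L(P)>0$. This contradiction proves (a).\qed

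\begin{lem}\label{lem:eig}
Let $F_1(s)={}_1F_1\big(\frac{1-s}2;\frac32;\frac12\big)$. Then
\[
\widehat G_1(s)=2^{-s/2-1}\,\Gamma\Big(-\frac s2\Big)F_0(s),\qquad
\widehat G_-(s)=2^{-(s+1)/2}\,\Gamma\Big(\frac{1-s}2\Big)F_1(s).
\]
We have $21.7<\lambda<22$. The only zero of $F_0$ with $2<\re s<30$ is $\lambda$, and it is simple. The function $F_1$ has no zero with $10<\re s<30$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:eig}:}
The two formulas follow by integrating the power series of $\cosh$ and $\sinh$ term by term. The even and odd solutions of the differential equation in \eqref{eq:OU} are
\[
f_s(z)={}_1F_1\Big(-\frac s2;\frac12;\frac{z^2}2\Big)\qquad\text{and}\qquad z\,{}_1F_1\Big(\frac{1-s}2;\frac32;\frac{z^2}2\Big).
\]
The problem is self-adjoint with weight $e^{-z^2/2}$, and its eigenfunctions are alternately even and odd. So the zeros of $F_0$ are $\lambda_1,\lambda_3,\dots$, and those of $F_1$ are $\lambda_2,\lambda_4,\dots$. The substitution $f=e^{z^2/4}\psi$ gives $-\psi''+(z^2/4-1/2)\psi=s\psi$. By the min-max principle,
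\[
\frac{j^2\pi^2}4-\frac12\leq\lambda_j\leq\frac{j^2\pi^2}4-\frac14 .
\]
Together with $F_0(2)=0$, this locates the zeros as claimed. Finally, Green's identity reads
\[
(s-\lambda)\int_0^1f_sf_\lambda\,e^{-z^2/2}\,dz=e^{-1/2}F_0(s)f_\lambda'(1),
\]
which shows that $F_0'(\lambda)\neq0$.\qed

\begin{lem}\label{lem:saddle}
Let $X\in\mathcal D$. For every small $x\neq0$ the equations
\begin{equation}\label{eq:saddle}
\vartheta K(h,t)=0,\qquad\partial_tK(h,t)=x^2/2
\end{equation}
have a unique solution with $h$ small, $hx>0$ and $t\in[3/4,2]$. Every small $h\neq0$ arises from exactly one $x=x(h)$, and $t\to1$ and $x^2\sim\ell(h)$ as $x\to0$. At this solution put
\[
I(x)=\frac{tx^2}2-K(h,t),\qquad D_T(x)=I(x)-\frac{x^2}2,\qquad D_W(x)=I(x)-\frac{x^2}{2(1-x^2)},
\]
and let $I(0)=0$. Then $D_T(x)$ and $D_W(x)$ are $o(x^2)$, and for small $h$,
\begin{equation}\label{eq:twosided}
D_T(x(h))+D_T(x(-h))\geq c\,\E\min(h^4X^4,1)\geq c\,\ell(h)^2 .
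\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:saddle}:}
Apply \eqref{eq:basic} to $(y\partial_y)^i\partial_t^j(e^{tg(y)}-1)$. Passing from $M-1$ to $K$ costs $O(\ell^2)$, so uniformly in $t$,
\[
\vartheta^i\partial_t^jK=\big(2^{i-1}\partial_t^j(t^2-t)+o(1)\big)\ell(h),\qquad i+j\leq2.
\]
Hence $\vartheta K$ is strictly increasing in $t$ and has a unique zero $t(h)$. This zero is smooth in $h$, with $t(h)\to1$ and $\vartheta t(h)=-\vartheta^2K/\partial_t\vartheta K\to0$. The function $w(h)=2\partial_tK(h,t(h))$ then satisfies $w\sim\ell$ and $\vartheta w\sim2\ell$. So $x(h)=\operatorname{sgn}(h)\sqrt{w(h)}$ is continuous and strictly increasing near $0$, and it tends to $0$ with $h$. Also $K(h,t(h))=o(\ell)$, so that $I(x)\sim x^2/2$.

Since $K$ is convex in $t$, the value $t(h)$ maximizes $tx^2/2-K(h,t)$. Comparison with $t=1$ gives $D_T(x(h))\geq-K(h,1)\geq1-M(h,1)$. The left side of \eqref{eq:twosided} is therefore at least $2\E[1-G_1(hX)]$. Now use $1-G_1(y)\geq c\min(y^4,1)$ and Jensen's inequality.\qed

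\medskip
The function $I$ does not change when $X$ is multiplied by a positive constant, and it becomes $I(-x)$ when $X$ is replaced by $-X$. The next lemma is proved by the conjugate measure and truncation method of \cite{S97} and \cite{JSW}. We give the proof because we need the whole range $y=o(\sqrt n)$ with no smoothness assumption.

\begin{lem}\label{lem:tail}
Let $X\in\mathcal D$ and $0\leq y=y_n=o(\sqrt n)$. Then
\[
\frac{\PP(\pm T_{n1}>y)}{\bPhi(y)}\sim\exp\Big\{-nD_T\Big(\frac{\pm y}{\sqrt n}\Big)\Big\},\qquad
\frac{\PP(\pm W_{n1}>y)}{\bPhi(y)}\sim\exp\Big\{-nD_W\Big(\frac{\pm y}{\sqrt{n-1+y^2}}\Big)\Big\}.
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:tail}:}
For bounded $y$ both sides tend to $1$. So we may assume that $y\to\infty$ and that the sign is $+$. It is enough to prove that
\begin{equation}\label{eq:tail}
\PP(T_{n1}>y)\sim\frac{e^{-nI(x)}}{y\sqrt{2\pi}},\qquad x=\frac y{\sqrt n}.
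\end{equation}
The claim for $W_{n1}$ then follows from \eqref{eq:rel}, because $x'=y/\sqrt{n-1+y^2}$ satisfies $nx'^2/(1-x'^2)=y^2+o(1)$.

Let $(h,t)$ solve \eqref{eq:saddle} and put $Y_i=hX_{i1}$. For $\theta\in[-2/3,1/3]$ let $\QQ_\theta$ be the probability measure with density proportional to $\prod_{i=1}^ne^{tg(Y_i)+\theta Y_i^2}$, and let $\QQ=\QQ_0$. The equations \eqref{eq:saddle} say that $\E_\QQ Y_1=\E_\QQ Y_1^2=x^2$. Define
\[
A=\sum_{i=1}^ng(Y_i)-\frac{y^2}2,\qquad B=\sum_{i=1}^nY_i^2,\qquad\xi=B-y^2,\qquad R=\frac{(\sqrt B-y)^2}2 .
\]
Then $\E_\QQ A=\E_\QQ\xi=0$, $\{T_{n1}>y\}=\{A>-R\}$, and $d\PP=e^{-nI(x)}e^{-tA}\,d\QQ$.

By \eqref{eq:basic}, under $\QQ_\theta$ the variable $g(Y_1)$ has variance $(1+o(1))x^2$ and third absolute moment $o(x^2)$, uniformly in $\theta$. By the Berry--Esseen theorem, the distribution function of $A$ under $\QQ_\theta$ is within $o(1/y)$ of a normal one with variance $(1+o(1))y^2$. Consequently, for fixed $\eta\geq0$ and all intervals $J$ of length $1$,
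\begin{equation}\label{eq:BE}
\E_\QQ\big[e^{-tA};A>-\eta\big]\sim\frac{e^\eta}{y\sqrt{2\pi}},\qquad\QQ_\theta(A\in J)\leq\frac Cy .
\end{equation}
The case $\eta=0$ gives the lower bound in \eqref{eq:tail}. For the upper bound we fix $\eta>0$ and show that two further contributions are negligible.

\emph{The event $\{T_{n1}>y,\ B>9y^2\}$.} Let $N=\#\{i:|Y_i|>1\}$ and $S=\sum_iY_i\ind\{|Y_i|\leq1\}$. Since $\sum_iY_i\leq S+\sqrt{NB}$, the event implies $N>y^2/4$ or $S>3y^2/2$. By \eqref{eq:basic}, $\E e^{4N}=e^{o(y^2)}$ and $\E e^S=e^{(1/2+o(1))y^2}$. So the event has probability at most $e^{-(1+o(1))y^2}$. This is negligible because $nI(x)\sim y^2/2$.

\emph{The event $\{-R<A\leq-\eta,\ B\leq9y^2\}$.} We have $e^{\theta Y_1^2}\leq1+\theta Y_1^2+\theta^2Y_1^4e^{Y_1^2/3}$, and $\E_\QQ Y_1^4e^{Y_1^2/3}=o(x^2)$ by \eqref{eq:basic}. Hence there are $\epsilon_n\to0$, not depending on $\theta$ or $J$, such that
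\begin{equation}\label{eq:joint}
\E_\QQ\big[e^{\theta\xi};A\in J\big]=\QQ_\theta(A\in J)\,\E_\QQ e^{\theta\xi}\leq\frac Cy\,e^{\epsilon_n\theta^2y^2}.
\end{equation}
For $r>0$ put $\pi_n(r)=y\sup_J\QQ(R>r,\,B\leq9y^2,\,A\in J)$. If $R>r$ and $B\leq9y^2$, then
\[
\xi>b_+=\max(y\sqrt{2r},4r)\qquad\text{or}\qquad-\xi>b_-=\max(y\sqrt{2r},2r).
\]
The values $\theta=\pm4r/(3b_\pm)$ lie in $[-2/3,1/3]$ and satisfy $\theta^2y^2\leq r$. So \eqref{eq:joint} gives $\pi_n(r)\leq2Ce^{-(4/3-\epsilon_n)r}$. Taking instead $\theta=\pm a/y$ with $a$ fixed and arbitrarily large, we see that $\pi_n(r)\to0$ for each $r$. Since $t\to1$, dominated convergence yields
\[
y\,\E_\QQ\big[e^{-tA};\,-R<A\leq-\eta,\ B\leq9y^2\big]\leq\sum_{k\geq0}e^{t(\eta+k+1)}\pi_n(\eta+k)\to0 .
\]
Combining the two estimates with \eqref{eq:BE} and letting $\eta\downarrow0$ proves \eqref{eq:tail}.\qed

\medskip
The passage between rectangle probabilities and relative errors of tails is familiar; see \cite{D} and Remark 2.1 of \cite{SZ}. We use it in the following form.

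\begin{lem}\label{lem:crit}
Let $(U_n,D)$ be either $(T_n,D_T)$ or $(W_n,D_W)$.
\begin{enumerate}
\item[(a)] Suppose the UCLT holds for $U_n$. Then $X\in\mathcal D$, and the following hold along any subsequence. If $y_n\geq0$ and $p\bPhi(y_n)\geq1$, then $\PP(\pm U_{n1}>y_n)\sim\bPhi(y_n)$. If $x_n\to0$ and $nx_n^2\leq\log p$, then $nD(x_n)\to0$.
\item[(b)] If $X\in\mathcal D$, $D(x)=O(|x|^k)$ for some $k>2$, and $\log p=o(n^{1-2/k})$, then the UCLT holds for $U_n$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:crit}:}
(a) Taking $A=\mathbb R^p$ shows that all components are finite with probability tending to $1$. Restricting one component then shows that $U_{n1}$ is asymptotically standard normal, so $X\in\mathcal D$. Next restrict $m=\lfloor1/\bPhi(y_n)\rfloor\leq p$ components. This gives $\PP(\pm U_{n1}\leq y_n)^m=\Phi(y_n)^m+o(1)$, where $\Phi(y_n)^m\in[1/4,e^{-1/2}]$. Taking logarithms proves the claim on the tails.

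If $nx_n^2$ is bounded, the last claim follows from $D(x)=o(x^2)$. If $nx_n^2\to\infty$, the level $y_n$ that corresponds to $x_n$ in Lemma \ref{lem:tail} satisfies $y_n^2\leq(1+o(1))\log p$. Hence $p\bPhi(y_n)\to\infty$, and the claim follows from that lemma.

(b) Choose $z_n\to\infty$ with $z_n^2\geq2\log p$ and $z_n=o(n^{1/2-1/k})$. Then $p\bPhi(z_n)\to0$. By Lemma \ref{lem:tail} there are $\epsilon_n\to0$ such that $|\PP(\pm U_{n1}>y)-\bPhi(y)|\leq\epsilon_n\bPhi(y)$ for $0\leq y\leq z_n$. Using monotonicity for $y>z_n$ and complements for $y<0$, we get for large $n$
\[
|\PP(\pm U_{n1}>y)-\bPhi(y)|\leq\epsilon_n\bPhi(y)+2\bPhi(z_n)\qquad\text{for all }y\in\mathbb R.
\]
Given a hyper-rectangle, let $\alpha_j$ and $\beta_j$ be the probabilities that $U_{nj}$ and $Z_j$ fall outside its $j$th side. There is $\alpha_j'$ between $\alpha_j$ and $\beta_j$ with $|\alpha_j'-\alpha_j|\leq4\bPhi(z_n)$ and $|\alpha_j'-\beta_j|\leq\epsilon_n\beta_j$. Let $\beta=\sum_j\beta_j$. Once $\epsilon_n\leq1/2$, telescoping gives
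\begin{align*}
\Big|\prod_j(1-\alpha_j)-\prod_j(1-\beta_j)\Big|&\leq4p\bPhi(z_n)+\epsilon_n\sum_j\beta_j\prod_{i\neq j}\Big(1-\frac{\beta_i}2\Big)\\
&\leq4p\bPhi(z_n)+\epsilon_n\beta e^{(1-\beta)/2}\leq4p\bPhi(z_n)+2\epsilon_n .
\end{align*}
The right side tends to $0$ and does not depend on the hyper-rectangle.\qed

\medskip
We now study how $I$ depends on the law of $X$. For a smooth function $N(h,t)$ write $N=O^*(|h|^a)$ if $\vartheta^i\partial_t^jN=O(|h|^a)$ as $h\to0$, for $i+j\leq2$ and uniformly in $t\in[3/4,2]$. Call $N$ \emph{admissible} if
\[
N=1+\tfrac12t(t-1)h^2+O^*(|h|^3).
\]

\begin{lem}\label{lem:stab}
Let $N$ be admissible. For small $x\neq0$, the function $tx^2/2-\log N(h,t)$ has a unique critical point with $(h/x,t)$ in a fixed small neighbourhood of $(1,1)$, and there $(h/x,t)=(1,1)+O(x)$. Denote the critical value by $I_N(x)$. If $N'$ is also admissible and $N'-N=O^*(|h|^a)$, then
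\[
I_{N'}(x)=I_N(x)-(N'-N)(x,1)+O(|x|^{a+1}).
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:stab}:}
Put $h=rx$ and divide the function by $x^2$. As a function of $(r,t)$ near $(1,1)$, the result is within $O(x)$, in the $C^2$ norm, of $t/2-t(t-1)r^2/2$. The latter has a critical point at $(1,1)$ with Hessian determinant $-1$. The first claim follows from the inverse function theorem.

This holds uniformly for $N_\theta=N+\theta(N'-N)$, $0\leq\theta\leq1$. By stationarity, $\partial_\theta I_{N_\theta}(x)$ equals $-(N'-N)/N_\theta$ evaluated at the critical point. By the mean value theorem this is $-(N'-N)(x,1)+O(|x|^{a+1})$. Integrate over $\theta$.\qed

\begin{lem}\label{lem:comp}
Let $3\leq a\leq24$ and $\E|X|^a<\infty$. Suppose that $\E X^j=\mu_j$ for all integers $j<a$. Then
\begin{equation}\label{eq:comp}
D_W(x)=\sum_{j=0}^{24}\frac{\mu_jH_j(1)}{j!}x^j-\E e^{g(xX)}+O(|x|^{a+1}).
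\end{equation}
In particular, if $a=k$ is an integer, then
\begin{equation}\label{eq:lead}
D_W(x)=\frac{H_k(1)}{k!}\big(\mu_k-\E X^k\big)x^k+o(|x|^k).
\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:comp}:}
Consider the admissible function
\[
M^\circ(h,t)=\sum_{j=0}^{24}\mu_jP_j(t)h^j=\Psi(th^2,\sqrt t-1).
\]
In the coordinates $u=th^2$, $v=\sqrt t-1$, its critical point from Lemma \ref{lem:stab} has $u=u(v)$. By \eqref{eq:def}, $v$ is then a stationary point of the analytic function $(1+v)^2x^2/2-v^2/2+O(v^{13})$. Hence $v=x^2/(1-x^2)+O(x^{24})$, and
\begin{equation}\label{eq:ideal}
I_{M^\circ}(x)=\frac{x^2}{2(1-x^2)}+O(x^{26}).
\end{equation}
The remainder $e^{tg(y)}-\sum_{j<a}P_j(t)y^j$ is bounded by $C|y|^a$ on $\mathbb R$, and so are its images under $(y\partial_y)^i\partial_t^l$ for $i+l\leq2$. Therefore $M-M^\circ=O^*(|h|^a)$, and $M$ is admissible. Since $\ell(h)\sim h^2$, the solution of \eqref{eq:saddle} is the critical point of Lemma \ref{lem:stab}, so $I=I_M$. Now \eqref{eq:comp} follows from Lemma \ref{lem:stab} and \eqref{eq:ideal}. Dominated convergence gives \eqref{eq:lead}.\qed

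\medskip
The last two lemmas prepare the construction in Theorem \ref{th:exist}. In them $h,x>0$. Let
\[
\Omega=\{2+2i+j(\lambda-2):\ i,j=0,1,2,\dots\}.
\]
This set is locally finite, it contains $\lambda$ and the positive even integers, and $\Omega-2$ is closed under addition. Call a bounded measurable real function $f$ on $(0,\infty)$ \emph{elementary} if, for large $y$, it is a finite linear combination of functions $y^{-\omega-1}(\log y)^j$ with $\omega\in\Omega$, $\omega\geq\lambda$ and integers $j\geq0$. Put
\[
\widetilde f(s)=\int_0^\infty y^sf(y)\,dy,\qquad M_f(h,t)=\int_0^\infty G_t(hy)f(y)\,dy .
\]
If $X$ has density $f(|y|)/2$, then $M=M_f$. We have
\begin{equation}\label{eq:pole}
\int_1^\infty y^{s-\omega-1}(\log y)^j\,dy=\frac{j!}{(\omega-s)^{j+1}} .
\end{equation}
So for elementary $f$ the function $\widetilde f$ continues meromorphically to $\re s>-1$, with poles only at the exponents $\omega$ that occur in $f$.

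\begin{lem}\label{lem:exp}
Let $f$ be elementary, and let $b>4$ with $b\notin\Omega$. Then
\begin{equation}\label{eq:res}
M_f(h,t)=-\sum_{\omega\in\Omega\cup\{0\},\ \omega<b}\ \operatorname*{Res}_{s=\omega}\big[\widehat G_t(s)\widetilde f(s)h^s\big]+O^*(h^b).
\end{equation}
If $\widetilde f(0)=\widetilde f(2)=1$, then $M_f$ is admissible, and there are polynomials $Q_\omega$, not depending on $b$, such that
\begin{equation}\label{eq:poly}
D_f(x):=I_{M_f}(x)-\frac{x^2}{2(1-x^2)}=\sum_{\omega\in\Omega,\ \omega<b}x^\omega Q_\omega(\log x)+O(x^b).
\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:exp}:}
By Mellin inversion and Fubini's theorem,
\[
M_f(h,t)=\frac1{2\pi i}\int_{\re s=-1/2}\widehat G_t(s)\widetilde f(s)h^s\,ds .
\]
In the strip $-1/2\leq\re s\leq b$, the function $\widetilde f$ is bounded away from its poles and $\widehat G_t$ decays rapidly. Moving the line to $\re s=b$ gives \eqref{eq:res}. The term at $\omega$ is $h^\omega$ times a polynomial in $\log h$ whose coefficients are analytic in $t$. At an even integer $2i$ that is not a pole of $\widetilde f$, it equals $\widetilde f(2i)P_{2i}(t)h^{2i}$. This proves admissibility.

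By Lemma \ref{lem:stab}, dropping the remainder in \eqref{eq:res} changes $I_{M_f}$ by $O(x^b)$. Let $N$ be the finite sum that is left. Then $x^{-2}\big(tx^2/2-\log N(rx,t)\big)$ is an analytic function of $(r,t)$ and of finitely many small parameters. These are $x^2$ and quantities $x^{\omega-2}(\log x)^j$ with $2<\omega\in\Omega$. When the parameters vanish, the function is $t/2-t(t-1)r^2/2$. By the analytic implicit function theorem, its critical value is a convergent power series in the parameters. Since $\Omega-2$ is closed under addition, \eqref{eq:poly} follows. An expansion of this form is unique, so the $Q_\omega$ do not depend on $b$.\qed

\begin{lem}\label{lem:corr}
Let $\omega\in\Omega$ with $\omega\geq22$, let $Q$ be a real polynomial, and let $\epsilon,\delta>0$. There is an elementary function $\psi$ such that
\begin{enumerate}
\item[(i)] $\int_0^\infty y^{2i}\psi(y)\,dy=0$ for all integers $i$ with $0\leq2i<\omega$;
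\item[(ii)] $M_\psi=O^*(h^{\omega-1/2})$ and $M_\psi(h,1)=h^\omega Q(\log h)+o(h^\omega)$;
\item[(iii)] $|\psi(y)|\leq\epsilon\,y^{-\omega-1+\delta}\,\ind\{y>1\}$ for all $y>0$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:corr}:}
We first find $\psi_j$, vanishing on $(0,1)$, that satisfies (i) and (ii) for $Q(z)=z^j$. Consider the meromorphic function $\chi(s)=-j!\,(s-\omega)^{-j-1}/\widehat G_1(s)$. By \eqref{eq:pole}, some real linear combination of the functions $y^{-\omega-1}(\log y)^l\ind\{y>1\}$ has a transform with the same principal part at $\omega$ as $\chi$. Distinct powers of $y$ are linearly independent on $[1,2]$. So by adding a bounded function supported in $[1,2]$, we can shift the transform by prescribed amounts at finitely many real points. In this way we obtain $\psi_j$ with
\[
\widetilde\psi_j(2i)=0\quad(0\leq2i<\omega),\qquad\widetilde\psi_j(s)-\chi(s)=O(s-\omega)\quad(s\to\omega).
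\]
Since $\widehat G_1$ has at most a simple pole at $\omega$, the principal part of $\widehat G_1\widetilde\psi_j$ there is $-j!\,(s-\omega)^{-j-1}$. Now (ii) follows from \eqref{eq:res}.

For general $Q$ and $L\geq e$, write $Q(z)=\sum_ja_j(L)(z+\log L)^j$, where the $a_j(L)$ are polynomials in $\log L$. Put
\[
\psi(y)=L^{-\omega-1}\sum_ja_j(L)\,\psi_j(y/L).
\]
Then $M_\psi(h,t)=L^{-\omega}\sum_ja_j(L)M_{\psi_j}(Lh,t)$, so (i) and (ii) hold. Moreover $|\psi(y)|\leq Cy^{-\omega-1}(\log y)^d\,\ind\{y\geq L\}$, with $C$ and $d$ independent of $L$. This gives (iii) for large $L$.\qed

\subsection{Proofs of the main results}\

\medskip
\noindent{\bf Proof of Theorem \ref{th:T}:}
Suppose that $\tau_{n,\Are}\to0$ and that $\log p\geq a\sqrt n$ along a subsequence, for some $a>0$. By Lemma \ref{lem:crit}(a), $X\in\mathcal D$. Choose $h_n\downarrow0$ with $\ell(h_n)=a/(2\sqrt n)$. Then $nx(\pm h_n)^2\leq\log p$ for large $n$ in the subsequence. So $nD_T(x(\pm h_n))\to0$ along it, again by Lemma \ref{lem:crit}(a). But by \eqref{eq:twosided} the sum of these two quantities is at least $ca^2/4$, a contradiction.\qed

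\medskip
\noindent{\bf Proof of Theorem \ref{th:light}:}
(a) By \eqref{eq:lead} and \eqref{eq:herm}, $D_W(x)\sim\kappa x^k$ with $\kappa\neq0$. Sufficiency follows from Lemma \ref{lem:crit}(b). Conversely, suppose that $\log p\geq an^{1-2/k}$ along a subsequence, with $a>0$. Then $x_n=\sqrt a\,n^{-1/k}$ satisfies $nx_n^2\leq\log p$ there, and $nD_W(x_n)\to\kappa a^{k/2}\neq0$. By Lemma \ref{lem:crit}(a) the UCLT fails.

(b) The first claim is Lemma \ref{lem:mom}(b). By Lemma \ref{lem:mom}(a) there is a symmetric density $f$ with bounded support whose moments up to order $23$ are the $\mu_j$. It has $k=24$, by Lemma \ref{lem:mom}(b). For $3\leq k\leq23$ let $\pi_k$ be the monic orthogonal polynomial of degree $k$ for $f$. For small $\epsilon>0$ the function $(1+\epsilon\pi_k)f$ is a density. It has the same moments as $f$ below order $k$, and its $k$th moment is $\mu_k+\epsilon\int\pi_k^2f\neq\mu_k$.\qed

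\medskip
\noindent{\bf Proof of Theorem \ref{th:exist}:}
By Lemma \ref{lem:crit}(b), it is enough to find a density $f(|y|)/2$ of the stated form for which $D_W(x)=O(|x|^a)$ for every $a$. By symmetry only $x>0$ matters. We remove the terms of \eqref{eq:poly} successively and then sum the corrections, as in Borel's lemma on asymptotic series.

\emph{The first approximation.} Since $\lambda>20$, the function $y^{-\lambda-1}\ind\{y>1\}$ has finite moments up to order $20$. Apply Lemma \ref{lem:mom}(a), projected to the first eleven coordinates. For a sufficiently small $\kappa>0$ it gives a bounded function $f_*\geq0$ with bounded support such that
\[
f_0(y)=f_*(y)+\kappa y^{-\lambda-1}\ind\{y>1\}\qquad\text{satisfies}\qquad\widetilde f_0(2i)=\mu_{2i},\quad0\leq i\leq10 .
\]
By \eqref{eq:res},
\[
M_{f_0}(h,t)-M^\circ(h,t)=\kappa\,\widehat G_t(\lambda)\,h^\lambda+O^*(h^{22}).
\]
Lemma \ref{lem:eig} gives $\widehat G_1(\lambda)=0$. So Lemma \ref{lem:stab} with $a=\lambda$ and \eqref{eq:ideal} yield
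\[
D_{f_0}(x)=O(x^{22})+O(x^{\lambda+1})=O(x^{22}).
\]

\emph{The corrections.} Let $22=\omega_1<\omega_2<\cdots$ be the elements of $\Omega\cap[22,\infty)$, and let $\delta=(22-\lambda)/2\in(0,1/2)$. Suppose that $f_{k-1}$ is elementary, that $\widetilde f_{k-1}(0)=\widetilde f_{k-1}(2)=1$, and that the expansion \eqref{eq:poly} of $D_{f_{k-1}}$ has no term with exponent below $\omega_k$. This holds for $k=1$. Then
\[
D_{f_{k-1}}(x)=x^{\omega_k}Q(\log x)+o(x^{\omega_k})
\]
for some polynomial $Q$. Let $\varphi_k$ be the function given by Lemma \ref{lem:corr} for $\omega_k$, $Q$, $\delta$ and $\epsilon=\kappa2^{-k}$. Put $f_k=f_{k-1}+\varphi_k$. By (i), $\widetilde f_k(0)=\widetilde f_k(2)=1$. By (ii) and Lemma \ref{lem:stab},
\[
D_{f_k}(x)=D_{f_{k-1}}(x)-M_{\varphi_k}(x,1)+O(x^{\omega_k+1/2})=o(x^{\omega_k}).
\]
So the expansion of $D_{f_k}$ has no term with exponent below $\omega_{k+1}$, and the induction continues.

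\emph{The limit.} Let $f=f_0+\sum_{k\geq1}\varphi_k$. By (iii), $\sum_k|\varphi_k(y)|\leq\kappa y^{-\lambda-1-\delta}\ind\{y>1\}$. Hence $f$ is bounded and non-negative, $f(y)\sim\kappa y^{-\lambda-1}$, and $\int f=\int y^2f=1$. Let $X$ have density $f(|y|)/2$. Then $M=M_f$ is admissible and $I=I_{M_f}$, as in Lemma \ref{lem:comp}.

Fix $k$ and put $a=\omega_k-1$. By (iii), $\int y^a\sum_{j\geq k}|\varphi_j|<\infty$. By (i) and dominated convergence, the even moments of $f-f_{k-1}$ of order less than $a$ vanish. The Taylor bound in the proof of Lemma \ref{lem:comp} now gives $M_f-M_{f_{k-1}}=O^*(h^a)$. By Lemma \ref{lem:stab},
\[
D_W(x)=D_{f_{k-1}}(x)+O(x^a)=O(x^a).
\]
Since $\omega_k\to\infty$, the proof is complete.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:rigid}:}
By Lemma \ref{lem:crit}(a), $X\in\mathcal D$. Take $b>0$ with $\log p\geq bn^{11/12}$ for all large $n$. For small $x\neq0$, the integer $n=\lfloor b^{12}x^{-24}\rfloor$ satisfies $nx^2\leq\log p_n$. So the same lemma gives
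\begin{equation}\label{eq:flat}
D_W(x)=o(x^{24})\qquad\text{as }x\to0 .
\end{equation}

\emph{Step 1: the finite moments are the ideal ones.} By \eqref{eq:flat}, $D_T(x)=O(x^4)$. Hence \eqref{eq:twosided} gives
\[
\E\min(h^4X^4,1)\leq C\ell(h)^2\qquad\text{for small }h>0 .
\]
Since $L$ is slowly varying, $\ell(h)=O(h^{3/2})$, and so $\PP(|X|>1/h)=O(h^3)$. Thus $\E X^2<\infty$, and we scale so that $\E X^2=1$. Now $\ell(h)\leq h^2$, and Fatou's lemma gives $\E X^4<\infty$. By \eqref{eq:lead}, \eqref{eq:flat} and induction, $\E X^j=\mu_j$ for every integer $j\leq24$ with $\E|X|^j<\infty$. By Lemma \ref{lem:mom}(b), $\E X^{24}=\infty$. Therefore
\[
\alpha=\sup\{r:\E|X|^r<\infty\}\in[4,24].
\]

\emph{Step 2: $\alpha=\lambda$.} Let $m$ be the integer with $2m-2<\alpha\leq2m$, and put $\beta=\min(\alpha+1/2,24)$. Let $\rho$ be $G_1$ minus its Taylor polynomial of degree $2m-2$. Then $|\rho(y)|\leq C\min(y^{2m-2},y^{2m})$. Apply \eqref{eq:comp} with $a=\alpha-1/2$, take even parts in $x$, and use \eqref{eq:flat} and Step 1. This gives
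\[
\E\rho(xX)=\kappa x^{2m}+O(x^\beta)\qquad\text{as }x\downarrow0,
\]
where $\kappa=\mu_{2m}P_{2m}(1)$. For $x\geq1$ we have $|\E\rho(xX)|\leq Cx^{2m-2}$. By Fubini's theorem, for $2m-2<\re s<\alpha$,
\[
\widehat G_1(s)\,\E|X|^s=\int_0^\infty x^{-s-1}\,\E\rho(xX)\,dx=\frac{\kappa}{2m-s}+N(s).
\]
Here $N$ is analytic for $2m-2<\re s<\beta$, and $N(s)=O(1/(\beta-s))$ as $s\uparrow\beta$. By Lemma \ref{lem:eig},
\begin{equation}\label{eq:cont}
F_0(s)\,\E|X|^s=\frac{2^{s/2+1}}{\Gamma(-s/2)}\Big(\frac{\kappa}{2m-s}+N(s)\Big).
\end{equation}
Since $1/\Gamma(-s/2)$ vanishes at $s=2m$, the right side is analytic for $2m-2<\re s<\beta$.

Suppose that $\alpha=24$. Then $2m=\beta=24$, and the right side of \eqref{eq:cont} stays bounded as $s\uparrow24$. Since $F_0(24)\neq0$, we get $\E X^{24}<\infty$, contrary to Step 1. So $\alpha<24$, and therefore $\alpha<\beta$.

Landau's theorem states that the Laplace transform of a positive measure on $(0,\infty)$ is singular at its abscissa of convergence (Chapter II of \cite{Wi}). Hence $\E[|X|^s;|X|>1]$, and with it $\E|X|^s$, is singular at $s=\alpha$. By \eqref{eq:cont} this forces $F_0(\alpha)=0$, that is, $\alpha=\lambda$. Together with Step 1 this proves the claim on the moments. By \eqref{eq:cont} and Lemma \ref{lem:eig}, $\E|X|^s$ continues analytically to $21<\re s<\lambda+1/2$, except for a simple pole at $\lambda$.

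\emph{Step 3: the tails.} Let $\rho_-$ be $G_-$ minus its Taylor polynomial of degree $21$. The odd moments of $X$ vanish up to that order. So taking odd parts in \eqref{eq:comp}, with $a=\lambda-1/2$, gives $\E\rho_-(xX)=O(x^{\lambda+1/2})$ as $x\downarrow0$. As in Step 2,
\[
\widehat G_-(s)\,\E\big[\operatorname{sgn}(X)|X|^s\big]=\int_0^\infty x^{-s-1}\,\E\rho_-(xX)\,dx,\qquad21<\re s<\lambda,
\]
and the right side is analytic for $21<\re s<\lambda+1/2$. By Lemma \ref{lem:eig}, $\widehat G_-$ has no zero in this strip. So $\E[\operatorname{sgn}(X)|X|^s]$ continues analytically to it. Consequently there is one constant $C_1>0$ such that both functions
\[
\E\big[|X|^s;\pm X>1\big]-\frac{C_1}{\lambda-s}
\]
continue analytically to $\re s<\lambda+1/2$.

We now use the Wiener--Ikehara theorem (Chapter V of \cite{Wi}). Let $\nu$ be a positive measure on $(0,\infty)$ whose Laplace transform converges for $\re z>1$. If the transform minus $C_1/(z-1)$ extends continuously to $\re z\geq1$, then $\nu(0,u]\sim C_1e^u$. Applied with $z=\lambda+1-s$, this gives
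\[
V_\pm(x)=\E\big[|X|^{\lambda+1};\,1<\pm X\leq x\big]\sim C_1x .
\]
Integration by parts yields $\PP(\pm X>x)=\int_{(x,\infty)}z^{-\lambda-1}\,dV_\pm(z)\sim(C_1/\lambda)\,x^{-\lambda}$.\qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop:n}:}
By Lemma \ref{lem:crit}(a), $\E X=0$. So there is $b>0$ with $q=\PP(b\leq X\leq2b)>0$. For each integer $m\geq1$, some subinterval of $[b,2b]$ of length $b/m$ has probability at least $q/m$. If $X_{11},\dots,X_{n1}$ all lie in it, then their mean is at least $b$ and their sample standard deviation is less than $b/m$. Hence
\[
\frac{\PP(W_{n1}>m\sqrt n)}{\bPhi(m\sqrt n)}\geq\Big(\frac qm\,e^{m^2/2}\Big)^n .
\]
Fix $m$ so large that the right side tends to infinity. By Lemma \ref{lem:crit}(a), $p\bPhi(m\sqrt n)<1$ for all large $n$. Therefore $\log p=O(n)$.\qed

\end{document}
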